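# SPARSE SPECTRAL FACTORIZATION: QUADRATIC BARRIERS FOR WORST-CASE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When no lag cancels, the autocorrelation of a signal with $K$ nonzero samples reveals at most $K^2$ candidate positions for them. The algorithm of Lu and Vetterli starts from these lags. We prove that the exponent 2 is optimal in the worst case. Unless NP = RP, no polynomial-time algorithm can always list $K^{2-\varepsilon}$ positions that cover the support, even up to a shift and a time-reversal. This holds for exact integer data, and for uniquely determined signals that satisfy both unicity conditions of Lu and Vetterli. We also prove that, for length $N$, the least number of nonzero samples in a spectral factor is NP-hard to approximate within a factor $N^{1/2-\varepsilon}$. The hard signals have large, specially chosen amplitudes.

***Index Terms*—** Phase retrieval, sparse spectral factorization, support recovery, hardness of approximation

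## 1. INTRODUCTION

Spectral factorization asks for a signal with a prescribed Fourier magnitude. Write a real signal of length $N$ as $X(z)=\sum_t x_tz^t$. The data are the coefficients of its autocorrelation

$$A(z)=X(z)X(z^{-1}). \tag{1}$$

Reflecting a root of $X$ in the unit circle preserves the Fourier magnitude up to scale, so there can be exponentially many solutions. Lu and Vetterli [1] proposed to choose among them by assuming that only $K\ll N$ samples are nonzero. They observed that one misplaced root can destroy sparsity, and they gave two conditions for almost-sure unicity.

Their algorithm begins by replacing the unknown support $T$ of $X$ with the known support $S$ of $A$, which can have about $K^2$ elements. It then runs an iteration that, in their experiments, converged whenever the signal was sparse enough. We ask whether the passage from $K$ to $K^2$ can be avoided, and whether an efficient method can handle every sufficiently sparse signal.

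Later work strengthened the positive results. Jaganathan, Oymak and Hassibi [2] proved almost-sure unicity on every nonuniform support. They also pruned $S$ down to $T$ for most random supports with $K=O(N^{1/2-\varepsilon})$. Ranieri *et al.* [3] studied unicity for supports without repeated differences. On the negative side, phase retrieval is NP-hard when the first sample is prescribed [4, 5], and for real frames with few vectors [6]. These results do not concern sparsity. We know of no earlier lower bound for approximating either the support or the sparsity from an exact autocorrelation.

We prove the following, for any fixed $\varepsilon,\delta,\gamma>0$.

1. *Locating the support*: Unless NP = RP, no polynomial-time algorithm always finds $K^{2-\varepsilon}$ positions covering a shifted or reversed copy of $T$ (Theorem 1). This is so even if $K\le N^\delta$, both conditions of [1] hold, and the sparsest solution is unique. The exponent is sharp.

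2. *Reconstruction*: It is NP-hard to tell whether there is a factor on a given support of size at most $N^{1/2+\varepsilon}$, or whether all factors have more than $N/4$ nonzero samples (Theorem 2). Under the exponential time hypothesis, the existence of a real $K$-sparse factor cannot be decided in polynomial time even for $K\le(\log_2N)^{1+\gamma}$ (Theorem 3).

These are worst-case statements, so they do not conflict with guarantees for random amplitudes.

## 2. ON THE HARDNESS OF LOCATING THE SUPPORT

### 2.1. Preliminaries

We identify signals with Laurent polynomials. We write $[Y]_t$ for the coefficient of $z^t$, and all norms are norms of coefficient vectors. A *spectral factor* of $A$ is a complex Laurent polynomial $Y$ with $|Y|^2=A$ on the unit circle. The *trivial operations* are shifts, multiplication by a constant of modulus one, and conjugate reversal. An algorithm receives all $2N-1$ coefficients of $A$ as binary integers, and its running time is measured against the length of that list.

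The conditions of [1] are as follows.

**Condition 1** *No lag cancels: $S=T-T$.*

**Condition 2** *Among complex sequences supported on $S$, almost every one is determined, up to a constant phase and conjugate reversal, by the magnitudes of its DFT of size at least $4N$.*

By [2, Theorem II.1], almost every complex signal on a support that is not an arithmetic progression is the sparsest factor of its autocorrelation, uniquely up to trivial operations. A DFT of size at least $4N$ determines the autocorrelation of a sequence supported on $S$. Thus Condition 2 holds whenever $S$ is not an arithmetic progression.

**Definition 1** *An integer signal of length $N$ with $K$ nonzero samples is $\delta$-admissible if $K\le N^\delta$, Conditions 1 and 2 hold, and every spectral factor of its autocorrelation with at most $K$ nonzero samples is obtained from it by trivial operations.*

Our starting point is the loss of sparsity seen in [1, Example 1].

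**Example 1** *Let $V=\sum_{t=0}^{W-1}2^tz^t$. The signals $(1-2z)V$ and $(z-2)V$ have the same autocorrelation. The first has two nonzero samples and the second has $W+1$. The pattern $V$ therefore tests which root was chosen.*

We will combine many such tests while preventing the roots of the patterns themselves from moving. For a polynomial $F$ with $F(0)\ne0$, put $F^*(z)=z^{\deg F}F(1/z)$. Let $G\in\mathbb Z[z]$ have degree $d$, with $G(0)\neq0$. A *partner* of $G$ is a polynomial $H\in\mathbb C[z]$ with $H(0)\ne0$ and $|H|=|G|$ on the unit circle. It has degree $d$ and satisfies

$$H\,\overline H^{\,*}=GG^*, \tag{2}$$

where the bar conjugates coefficients. A *pattern* is an integer Laurent polynomial with $V(z)=V(1/z)$.

**Proposition 1** *Let $V_1,\dots,V_{\mu-1}$ be patterns supported in $(-L,L)$, and let $V_\mu=z^L+z^{-L}$. In time polynomial in $d,L,\mu$ and the bit lengths, one can compute a pattern $R$ such that the autocorrelation $A_0$ of $GR$ has the following properties.*

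*(a) Up to shifts, the spectral factors of $A_0$ are the products $HR$, with $H$ a partner of $G$. They have length $2L+d+1$.*

*(b) For every partner $H$, $\operatorname{supp}HR=\bigcup_j\operatorname{supp}HV_j$.*

*(c) With $Q=G(z)G(1/z)$, we have $\operatorname{supp}A_0=\bigcup_{i,j}\operatorname{supp}QV_iV_j$.*

*(d) For an integer partner $H$, each nonzero $[HR]_t$ has the sign of the last nonzero number among $[HV_1]_t,\dots,[HV_\mu]_t$.*

**Proof** Set

$$B=2^{d+2}\|G\|_1^2\Big(\sum_j\|V_j\|_1\Big)^2,\qquad e_j=j+3\mu j^2,\qquad R=\sum_jB^{e_j}V_j .$$

(a) We use the familiar effect of dominant end coefficients (see [7]). The real function $R(e^{i\omega})$ differs from $2B^{e_\mu}\cos L\omega$ by less than $B^{e_\mu}$. It changes sign between consecutive multiples of $\pi/L$, so all $2L$ roots of $R$ are simple and lie on the unit circle. Every spectral factor vanishes at these roots and is therefore divisible by $R$.

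(b) Let $c$ be the leading coefficient of $GG^*$. By (2), we may rescale $H$ to $c\prod(z-u)$, where $u$ runs over $d$ of the roots of $GG^*$, counted with multiplicity. It is classical [8, Ch. 3] that $c$ times the product of any subcollection of these roots is an algebraic integer of modulus at most $\|GG^*\|_2\le\|G\|_1^2$. Galois conjugation preserves the form of $H$. Hence each $\alpha_j=[HV_j]_t$ is an algebraic integer whose conjugates have modulus at most $2^d\|G\|_1^2\|V_j\|_1<B$.

Suppose that $\sum_jB^{e_j}\alpha_j=0$ although some $\alpha_j\neq0$, and take the first such $j$. Then $\alpha_j/B$ is a nonzero algebraic integer whose conjugates all have modulus below one. This is impossible, since their product is a nonzero integer.

(c) We have $A_0=QR^2$. The sum $e_i+e_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. Thus $[A_0]_t$ is a combination of distinct powers of $B$, with integer digits $[QV_i^2]_t$ and $2[QV_iV_j]_t$ of modulus below $B$. It vanishes only if every digit does.

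(d) The integers $[HV_j]_t$ have modulus at most $\|G\|_2\|V_j\|_1\le B/4$, so the last nonzero term dominates. ∎

An echo supplies Condition 2 and makes a signal as sparse as we wish.

**Proposition 2** *Let $X_0$ be a real signal of length $N_0$ with autocorrelation $A_0$, and let $J\ge2N_0$. The spectral factors of the autocorrelation of $X=(1+z^J)X_0$ are the signals $(1+z^J)Y_0$, with $Y_0$ a spectral factor of $A_0$. Each has twice as many nonzero samples as $Y_0$. If $X_0$ satisfies Condition 1 and $[A_0]_1\ne0$, then $X$ satisfies Conditions 1 and 2.*

**Proof** The roots of $1+z^J$ are simple and lie on the unit circle, and the two copies of $Y_0$ do not overlap. The set $S$ consists of three disjoint copies of $\operatorname{supp}A_0$, centered at $0$ and $\pm J$, so Condition 1 is inherited. Finally, $S$ contains $0$, $1$ and $J$ but not $N_0$, so it is not an arithmetic progression. ∎

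We reduce from not-all-equal (NAE) satisfiability. A formula has variables $1,\dots,n$ and $m$ triples of literals from $\{\pm1,\dots,\pm n\}$. An assignment $\sigma\in\{\pm1\}^n$ makes the literals $\sigma_\nu\nu$ true. It is a *solution* if every triple has a true and a false literal. Triples containing complementary literals are always satisfied, and we always delete them.

A circuit of AND gates and negations is converted in the standard way [9]. Introduce a variable $o$. Replace each gate $g=u\wedge v$ by the triples $(\neg g,u,o)$, $(\neg g,v,o)$ and $(\neg u,\neg v,g)$, and add $(\mathrm{output},o,o)$. The solutions with $o$ false correspond bijectively to the accepted inputs. The remaining solutions are their negatives. In particular, NAE satisfiability is NP-hard.

Each variable $\nu$ will have a polynomial $g_\nu$. We set

$$g_{-\nu}=g_\nu^*,\qquad G=\prod_\nu g_\nu,\qquad G_\sigma=\prod_\nu g_{\sigma_\nu\nu}.$$

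Every $G_\sigma$ is a partner of $G$, and $G_{-\sigma}R$ is a shifted reversal of $G_\sigma R$.

### 2.2. Combs That Move When Roots Are Flipped

We construct a signal containing several combs, each with at least $M$ teeth spaced $M$ apart. Their relative offsets encode bits of a solution.

**Proposition 3** *Fix $r\ge1$ and let $C_r=12(r+1)(r+6)$. Consider an NAE formula with $rk$ distinct marked variables $\nu(i,j)$, where $1\le i\le r$ and $0\le j<k$. Put $\tau=n+3m$ and $M=2^{k+1}$, and assume $M\ge C_r\tau^3$. In time polynomial in $M$, one can construct an integer autocorrelation $A_0$ such that, if the formula has exactly two solutions $\pm\sigma$, then $A_0$ has an integer factor $X_0$ with these properties.*

*(i) $X_0$ has $K_0\le C_r\tau^3M$ nonzero samples. Up to trivial operations, it is the only factor with at most $K_0$ nonzero samples.*

*(ii) There are integers $s_0,\dots,s_r$ such that $\operatorname{supp}X_0$ has at least $M$ elements in each class $s_i \bmod M$, and*

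$$s_i-s_0=\sum_{j=0}^{k-1}\sigma_{\nu(i,j)}2^j,\qquad 1\le i\le r. \tag{3}$$

*(iii) $\operatorname{supp}A_0$ is an interval. In particular, $X_0$ satisfies Condition 1 and $[A_0]_1\neq0$.*

**Proof** *The polynomials.* Let $w=z^M+z^{-M}$, and put

$$P=\prod_{i=0}^r(w-i-2),\qquad P_i=\frac{P}{w-i-2}.$$

Choose $\lambda_i\ge1$ with $\lambda_i+\lambda_i^{-1}=i+2$. Define a two-sided sequence by $\psi_i(bM)=\lambda_i^b+\lambda_i^{-b}$ for $b\in\mathbb Z$, with $\psi_i=0$ off the multiples of $M$. Its nonzero values are positive integers.

Laurent polynomials act on sequences by convolution, and $w\psi_i=(i+2)\psi_i$. Therefore $P\psi_i=0$ and $P_{i'}\psi_i=0$ for $i'\ne i$, while $P_i\psi_i$ is a nonzero multiple of $\psi_i$.

Let $b_{\nu,i}=1+2^j$ if $\nu=\nu(i,j)$ for some $j$, and let $b_{\nu,i}=1$ otherwise. Define

$$D_\nu=\sum_{i=0}^rz^{b_{\nu,i}}P_i,\qquad g_\nu=z^{(r+1)M}(P+c_\nu D_\nu),$$

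with positive integers $c_\nu$ chosen below. Since $0<b_{\nu,i}<M$, each $g_\nu$ has degree $2(r+1)M$ and both end coefficients equal to one. Thus $d=2(r+1)nM$, and

$$G_\sigma\psi_i=(\text{nonzero constant})\cdot z^{d/2+s_i}\psi_i,\qquad s_i=\sum_\nu\sigma_\nu b_{\nu,i}. \tag{4}$$

These $s_i$ satisfy (3).

We choose the $c_\nu$ successively so that the $2n$ polynomials $g_{\pm\nu}$ are pairwise coprime. At a root of $P$, exactly one summand of $D_\nu$ is nonzero. Consequently, any nonzero complex number is a root of $P+cD_\nu$ for at most one $c$. Also, $D_\nu(z)-D_\nu(1/z)$ is not identically zero, because it maps $\psi_0$ to a nonzero multiple of $(z-z^{-1})\psi_0$.

Take $c_\nu$ so that $g_\nu$ avoids the roots of this difference and of all earlier $g_{\pm\nu'}$. At most $2d$ values are excluded, so gcd computations find a suitable $c_\nu\le2d+1$. The first requirement makes $g_\nu$ coprime to $g_{-\nu}$. The second makes both coprime to the earlier polynomials, whose set of roots is closed under inversion.

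*The patterns.* We make a list of $\tau$ *tests* $F$. It contains $g_\nu$ for each variable and, for each triple $(\ell_1,\ell_2,\ell_3)$, the products

$$g_{\ell_1}g_{-\ell_2},\qquad g_{\ell_2}g_{-\ell_3},\qquad g_{\ell_3}g_{-\ell_1}.$$

Let $L=M^2$ and $W=(4\tau+3r+13)d$. The assumption on $M$ gives $\tau(W+d)\le L/2$, and in particular $L>40d$. Assign to the tests disjoint intervals $I_F\subset(0,L)$ of $W+d$ integers each. Apply Proposition 1 to the following patterns, with $U_0$ last.

- For each test $F$ and each $0\le j<\deg F$, take
$$V_{F,j}=\sum_{t\in I_F}[1/F]_{t+j}\,(z^t+z^{-t}).$$
Here $1/F$ is expanded as a power series. Its coefficients are integers because $F(0)=1$.
- For $0\le i\le r$, take the comb $\Psi_i$, the restriction of $\psi_i$ to $(-L,L)$.
- For $0\le j\le3d$, take $U_j=z^{L-j}+z^{j-L}$.

The number of patterns and their bit lengths are polynomial in $M$. Let $X_0=G_\sigma R$.

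*Proof of (i).* Let $H$ be any partner of $G$, and let $I_F^\circ$ consist of the last $W$ elements of $I_F$. For $t\in I_F^\circ$ we have $t>d$ and

$$[HV_{F,j}]_t=[H/F]_{t+j},\qquad [HV_{F,j}]_{d-t}=[H^*/F]_{t+j}.$$

Beyond index $d$, the coefficients of $H/F$ obey a homogeneous linear recurrence of order $\deg F$. So $\deg F$ consecutive ones vanish there exactly when $H/F$ is a polynomial. The same holds for $H^*$.

Call the window $I_F^\circ$ *cleared* if $F\mid H$, and call the window $d-I_F^\circ$ cleared if $F\mid H^*$. The signals $HV_{F,j}$ all vanish on a cleared window of $F$. By Proposition 1(b), every uncleared window lies entirely in $\operatorname{supp}HR$. The $2\tau$ windows are disjoint.

The polynomials $g_\nu$ and $g_{-\nu}$ cannot both divide $H$. Otherwise (2) would give $g_\nu^2\mid GG^*$, contradicting coprimality. Thus $H$ defines a partial assignment, in which $\ell$ is true when $g_\ell\mid H$.

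The test $g_\nu$ clears one window if $\nu$ is assigned, and none otherwise. The test $g_\ell g_{-\ell'}$ clears at most one window, and does so only if $\ell$ and $\ell'$ are assigned opposite values. Three literals cannot have pairwise opposite values. Hence at most $n+2m$ windows are cleared.

If equality holds, all variables are assigned and all triples are satisfied. Comparing degrees then gives $H=\xi G_{\pm\sigma}$ with $|\xi|=1$. Conversely, $G_\sigma$ attains equality: two of the three pairs in each triple have opposite values, and each such pair involves two distinct variables.

It follows that every partner other than $\xi G_{\pm\sigma}$ gives at least

$$(2\tau-n-2m+1)W \tag{5}$$

nonzero samples.

Now count the nonzero samples of $X_0$ outside its $2\tau-n-2m$ uncleared windows. The ends of the intervals $\pm I_F$ contribute at most $4d$ per test. By (4), each comb contributes at most $2M+2d\le3d$. The $U_j$ together contribute at most $8d+2\le9d$. The total is less than $W$. So $K_0$ is less than (5), which is at most $2\tau W\le C_r\tau^3M$.

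*Proof of (ii).* For $-L+d<t<L$, the signals $G_\sigma\Psi_i$ and $G_\sigma\psi_i$ agree. This range contains at least $M$ members of each residue class. Since $M$ divides $d/2$, the claim follows from (4) and Proposition 1(b).

*Proof of (iii).* The zero lag is positive and $A_0$ is even, so it suffices to cover $1\le t\le2L+d$ using Proposition 1(c). The Laurent polynomial $Q$ is supported in $[-d,d]$, with end coefficients one, and

$$QU_0U_j=Q\,(z^{2L-j}+z^j+z^{-j}+z^{j-2L}).$$

The highest terms of these products cover $[2L-2d,\,2L+d]$. For $d<j\le3d$, the coefficient at $j-d$ equals one, which covers $[1,2d]$.

For $2d<t<2L-2d$, choose $0\le j<M$ with $M\mid t+j$. Then

$$[Q\Psi_0U_j]_t=[Q\Psi_0]_{t+j-L}+[Q\Psi_0]_{t-j+L}.$$

The second index exceeds $L+d$, so that term vanishes. The first index is a multiple of $M$ of modulus less than $L-d$. There $Q\Psi_0$ agrees with $Q\psi_0$, which is a nonzero multiple of $\psi_0$. ∎

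### 2.3. A Sharp Bound on the Number of Candidates

Under Condition 1, the set $S\cap[0,N-1]$ contains $T-\min T$ and has at most $K(K-1)/2+1$ elements. We now show that this exponent cannot be lowered.

**Theorem 1** *Fix $\varepsilon,\delta>0$. Suppose that a polynomial-time algorithm, given the autocorrelation of any $\delta$-admissible signal, returns a set of at most $K^{2-\varepsilon}$ integers containing a translate of $T$ or of $-T$. Then* NP = RP.

The proof turns partial information about logarithmically many bits into a unique witness. This strategy is taken from Sivakumar's work on membership comparability [10].

**Proof** Valiant and Vazirani [11] showed that NP = RP if satisfiability can be decided in polynomial time for instances with at most one solution. It therefore suffices to find the accepted input $v$ of a circuit that accepts exactly one input. On other circuits, we stop at the time bound and check any answer produced.

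Let $\eta$ bound the numbers of gates and inputs. We may assume that $\eta$ is large and that $\varepsilon<1$ is rational. Put

$$r=\lceil4/\varepsilon\rceil,\qquad k=\lceil(40/\varepsilon)\log_2\eta\rceil,\qquad M=2^{k+1},\qquad Z=2^{rk}.$$

Then $rk\le\eta$, and $M$ and $Z$ are polynomial in $\eta$. Let $v_j$ be the integer formed by the first $j$ bits of $v$.

*A short list of residues.* Given $j$ and a prime $p\le Z$, we show how to list at most $2M^{r-1}$ residues, one of which is $v_j\bmod p$.

Add gates that reduce the first $j$ input bits modulo $p$. Let each of the $rk$ binary digits of the result be the output of its own gate, and mark these gates. Long division takes $O(\eta^2)$ gates, so the resulting NAE formula has $\tau\le\eta^3$, and $M\ge C_r\tau^3$. It has exactly two solutions $\pm\sigma$, where we let $\sigma$ be the one with $o$ false.

Apply Proposition 3, and then Proposition 2 with $J=(2N_0)^{\lceil1/\delta\rceil}$. This gives the autocorrelation of a $\delta$-admissible signal with $K\le2C_r\eta^9M$. Let $\Omega$ be the set that the algorithm returns for it.

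Call a class modulo $M$ *heavy* if it contains at least $M$ elements of $\Omega$. The number of heavy classes is at most

$$K^{2-\varepsilon}/M\le(2C_r\eta^9)^2M^{1-\varepsilon}\le M^{1-\varepsilon/2}.$$

By Proposition 3(ii), there are a shift $t$ and a common sign for which $t\pm s_0,\dots,t\pm s_r$ are all heavy. We enumerate the sign and all $(r+1)$-tuples of heavy classes. This leaves at most

$$2M^{(1-\varepsilon/2)(r+1)}\le2M^{r-1}$$

possibilities for $(s_i-s_0\bmod M)_{i=1}^r$. Each sum in (3) lies in $(-M/2,M/2)$ and determines its $k$ signs. So each possibility gives at most one value of $v_j\bmod p$.

*Recovering the input.* We maintain a set of at most $Z$ candidates for $v_j$, starting with the empty prefix. Extending the candidates for $v_{j-1}$ by one bit gives a set $\Lambda$ of at most $2Z$ integers below $2^\eta$.

Two distinct members of $\Lambda$ are congruent modulo fewer than $\eta$ primes. By Chebyshev's bound, there are at least $Z/(2rk)$ primes up to $Z$. Averaging shows that, for some such prime $p$, the numbers $n_a$ of members of $\Lambda$ in the classes $a\bmod p$ satisfy

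$$\sum_an_a^2\le2Z+\frac{4Z^2\eta}{Z/(2rk)}\le10\eta^2Z.$$

Find this prime by exhaustive search, compute the short list of residues, and discard the members of $\Lambda$ whose residues are not listed. The true prefix survives. By the Cauchy–Schwarz inequality, the number of survivors is at most

$$\big(2M^{r-1}\cdot10\eta^2Z\big)^{1/2}=Z\,\big(20\cdot2^r\eta^2/M\big)^{1/2}\le Z.$$

After at most $\eta$ rounds, we evaluate the circuit on the remaining candidates and find $v$. ∎

**Remark 1** *In [1, Remark 2], numerical evidence is reported that the iteration converges for all sufficiently sparse signals. Theorem 1 does not decide whether it converges. It shows that, unless* NP = RP*, neither that method nor any other recovers all $\delta$-admissible signals in polynomially many bit operations.*

## 3. LIMITS ON RECONSTRUCTION ALGORITHMS

One might supply the support in advance, or accept a factor much denser than the original. The problem stays hard even with both concessions.

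**Theorem 2** *Fix $0<\varepsilon<1/2$. Given the autocorrelation of an integer signal of length $N$, and a set $T$ of $K\le N^{1/2+\varepsilon}$ integers, it is NP-hard to distinguish between the following cases.*

*(Yes) Some integer spectral factor is positive on $T$, vanishes elsewhere, and satisfies Conditions 1 and 2.*

*(No) Every complex spectral factor has more than $N/4$ nonzero samples.*

We fold the time axis into rows of length $p$ and fill a rectangle with a two-dimensional geometric sequence. Any one of three binomials erases its interior and leaves only the boundary. The gap comes from comparing area with perimeter.

**Proof** Take an NAE formula, padded so that $\eta=n+m$ is large, and let $c=\lceil3/\varepsilon\rceil$. By the prime number theorem, there are odd primes $p<q$ in $[\eta^c,2\eta^c]$ with $h=q-p\le\eta$. A sieve finds them.

*The polynomials.* For the $\kappa$th triple $(\ell_1,\ell_2,\ell_3)$, add two variables $y_\kappa,y'_\kappa$ and put $\beta_\kappa=5hn\kappa$. Give each variable a *label* $(e,\alpha)$:

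$$\nu\mapsto(1,\nu)\quad(1\le\nu\le n),\qquad y_\kappa\mapsto(p,\beta_\kappa),\qquad y'_\kappa\mapsto(q,\beta_\kappa+h\ell_1).$$

Its negation has label $(e,-\alpha)$. A variable with label $(e,\alpha)$ has the polynomial $1+2^\alpha z^e$. The same formula gives the polynomial of a negated variable, up to a positive constant.

The labels of the variables are distinct and have $0<\alpha<p$. The ratios $\pm\alpha/e$ are therefore all distinct, so $GG^*$ has simple roots. We have $d=n+m(p+q)$. Every $G_\sigma$ is positive on

$$\Gamma=\{i+jp+j'q:\ 0\le i\le n,\ \ 0\le j,j'\le m\}$$

and vanishes elsewhere.

*The tests.* For integers $\alpha,\beta$, define

$$\phi(a+pb)=(-1)^{a+pb}\,2^{\alpha a+\beta b},\qquad 0\le a<p,\quad b\in\mathbb Z.$$

Put $\theta_1=\alpha$, $\theta_p=\beta$ and $\theta_q=h\alpha+\beta$. For $e\in\{1,p,q\}$,

$$\phi(t-e)=-2^{-\theta_e}\phi(t)\qquad\text{whenever }(t\bmod p)\ge(e\bmod p). \tag{6}$$

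Say that $\sigma$ *hits* $(\alpha,\beta)$ if some true literal has one of the three labels $(e,\theta_e)$. When $(t\bmod p)\ge n+hm$, repeated use of (6) shows that $(G_\sigma\phi)(t)$ is a nonzero multiple of $\prod(1-2^{\alpha'-\theta_e})$. The product runs over the labels $(e,\alpha')$ of the true literals. It vanishes exactly when $\sigma$ hits $(\alpha,\beta)$.

For each triple we use the three pairs below.

| Pair $(\alpha,\beta)$ | Literals having a label $(e,\theta_e)$ |
|---|---|
| $(\ell_1,\ \beta_\kappa)$ | $\ell_1,\ y_\kappa,\ y'_\kappa$ |
| $(-\ell_2,\ \beta_\kappa)$ | $-\ell_2,\ y_\kappa$ |
| $(-\ell_3,\ \beta_\kappa+h\ell_1+h\ell_3)$ | $-\ell_3,\ y'_\kappa$ |

No other literals occur, because $\ell_2,\ell_3\ne-\ell_1$ and the values $\theta_p,\theta_q$ lie within $2hn$ of $\beta_\kappa$.

Both $\sigma$ and $-\sigma$ hit a pair exactly when its listed literals are not all equal. The last two rows force $y_\kappa$ and $y'_\kappa$ to copy $\ell_2$ and $\ell_3$. The first row then enforces the triple. Hence the formula is satisfiable if and only if, for some $\sigma$, both $\sigma$ and $-\sigma$ hit all $3m$ pairs.

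*The patterns.* Let $L=pq$. For each pair, let $\Phi$ be the restriction of $\phi$ to $0<t<L-q$, scaled by a power of two to have integer entries. Let $E$ consist of the integers in $[-L,L]$ that lie within $h$ of a multiple of $p$, or are multiples of $q$, or lie within $2q$ of $\{0,\pm L\}$. Then $|E|=O(hq)$.

Apply Proposition 1, listing first the patterns $\Phi(z)+\Phi(1/z)$, and then $z^t+z^{-t}$ for the nonnegative $t\in E$ in increasing order. All sizes are polynomial in $\eta$.

*Satisfiable formulas.* Suppose that $\sigma$ and $-\sigma$ hit every pair. If the binomial $g$ has one of the labels $(e,\theta_e)$, then (6) confines the support of $g\Phi$ to

$$E'=\{0<t<L:\ t\le q,\ \text{ or }\ t\ge L-q,\ \text{ or }\ (t\bmod p)<h\}.$$

Both $E'$ and $e-E'$ are contained in $E$.

Since $\sigma$ hits the pair, one such $g$ divides $G_\sigma$, with quotient supported in $\Gamma$. Thus $G_\sigma\Phi$ is supported in $\Gamma+E$. Since $-\sigma$ also hits the pair, $g^*$ divides $G_\sigma$ for another such $g$. The identity

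$$g^*(z)\Phi(1/z)=z^e\,(g\Phi)(1/z)$$

gives the same conclusion for $G_\sigma(z)\Phi(1/z)$.

By Proposition 1(b) and (d), $G_\sigma R$ is positive on $T_0=\Gamma+E$ and vanishes elsewhere. The set $T_0$ does not depend on $\sigma$, and $|T_0|=O(\eta^4p)$. Nonnegativity gives Condition 1. The lag 1 is present because $0,1\in\Gamma$.

*Unsatisfiable formulas.* Let $H$ be any partner of $G$. Suppose first that $H$ is a constant multiple of some $G_\sigma$. After a reversal if necessary, $\sigma$ fails to hit some pair. By Proposition 1(b), $HR$ is then nonzero at every $d<t<L-q$ with $(t\bmod p)\ge n+hm$. There are at least $L-O(\eta^2p)$ such positions.

Suppose next that $H$ is not of this form. Since $GG^*$ has simple roots, (2) shows that, for each root $u$ of $G$, exactly one of $u$ and $1/\bar u$ is a root of $H$. So $H$ vanishes at some, but not all, roots of one of the binomials $g_\nu$. The degree $e$ of that binomial is $p$ or $q$.

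The roots of $g_\nu$ and $g_{-\nu}$ have the forms $\rho\zeta$ and $\zeta/\rho$, where $\rho$ is real and $\zeta^e=1$. Replacing $\rho$ by $1/\rho$ if necessary, the vector $(H(\rho\zeta))_\zeta$ is nonzero and has at least $e/2$ zero entries. It is the DFT of

$$\Big(\sum_{t\equiv j\ (\mathrm{mod}\ e)}[H]_t\,\rho^t\Big)_{0\le j<e}.$$

For a nonzero vector of prime length $e$, the support sizes of the vector and its DFT sum to at least $e+1$ [12]. Hence $\operatorname{supp}H$ meets more than $e/2$ classes modulo $e$.

Our patterns include $z^t+z^{-t}$ for every multiple $t$ of $e$ in $(d,L]$. For these $t$, the two shifted copies of $H$ do not overlap. By Proposition 1(b), each of the classes just found contains at least $2(L-d)/e$ points of $\operatorname{supp}HR$. This gives more than $L-d$ points.

In both cases, $HR$ has at least $(1-o(1))L$ nonzero samples.

*The final instance.* Apply Proposition 2 with $J=2N_0$, and put $T=T_0\cup(T_0+J)$. Then $N=3(2L+d+1)=(6+o(1))L$, and $K=O(\eta^4p)\le N^{1/2+\varepsilon}$. A satisfiable formula gives the Yes case. Otherwise every factor has at least $(2-o(1))L>N/4$ nonzero samples. ∎

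**Remark 2** *Since $\varepsilon$ is arbitrary, the least sparsity of a spectral factor is NP-hard to approximate within $N^{1/2-\varepsilon}$. A longer echo increases $N$ without changing any sparsity. It is therefore also NP-hard to distinguish sparsity at most $K$ from sparsity above $K^{2-\varepsilon}$ when $K\le N^\delta$.*

A simpler test reaches nearly logarithmic sparsity. Like the reductions in [4, 5], it encodes a partition problem in the choice of roots. The exponential time hypothesis (ETH) states that 3-SAT on $n$ variables requires time $2^{cn}$ for some $c>0$.

**Theorem 3** *Assume ETH and fix $\gamma>0$. No polynomial-time algorithm decides, given an integer autocorrelation and $K\le(\log_2N)^{1+\gamma}$, whether there is a real spectral factor with at most $K$ nonzero samples. This holds even if all such factors are promised to satisfy Conditions 1 and 2.*

**Proof** The Partition problem asks whether positive integers $w_1,\dots,w_n$ admit signs with $\sum\sigma_\nu w_\nu=0$. By sparsification [13] and the standard reduction from 3-SAT, ETH excludes an algorithm for it with running time $2^{o(n)}$ times a polynomial in the input length.

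Let $\Sigma=\sum w_\nu$ and $g_\nu=\Sigma+w_\nu z+2\Sigma z^2$, so that $d=2n$. Each $g_\nu$ has two nonreal roots of modulus $2^{-1/2}$. By (2), the real partners of $G$ are therefore the polynomials $\pm G_\sigma$. All $d+1$ coefficients of $G_\sigma$ are positive, and

$$\frac{[G_\sigma]_1}{[G_\sigma]_0}=\frac34+\frac{\sum\sigma_\nu w_\nu}{4\Sigma},\qquad \frac{[G_\sigma]_{d-1}}{[G_\sigma]_d}=\frac34-\frac{\sum\sigma_\nu w_\nu}{4\Sigma}.$$

Apply Proposition 1 to the patterns

$$4(z^d+z^{-d})-3(z^{d+1}+z^{-d-1}),\qquad z^{d+2}+z^{-d-2},\qquad z^{2d+3}+z^{-2d-3}.$$

Then $G_\sigma R$ is positive at the $4d+6$ points of

$$[-2d-3,-2]\cup\{0,d\}\cup[d+2,3d+3].$$

Its only other possible nonzero samples are at $-1$ and $d+1$. Each vanishes exactly when $\sum\sigma_\nu w_\nu=0$, and in that case the signal is nonnegative.

Take $K=2(4d+6)=16n+12$. Apply Proposition 2 with a delay $J=2^{o(n)}$ large enough that $J\ge2N_0$ and $K\le(\log_2J)^{1+\gamma}$. A polynomial-time algorithm would now solve Partition within the excluded time. ∎

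**Remark 3** *The amplitudes in Theorems 1 and 2 have a number of bits polynomial in $K$. Large amplitudes cannot be avoided for integer factors. By Smyth's lower bound on Mahler measure [14], an integer signal of energy $N^{O(1)}$ has only $O(\log N)$ nonreciprocal irreducible factors. All integer spectral factors can then be listed in polynomial time by factoring $A$, as in the turnpike algorithm described in [15].*

## 4. CONCLUSION

Under Condition 1, the nonzero lags give $O(K^2)$ candidates for the support of a $K$-sparse signal. We showed that, unless NP = RP, no polynomial-time method improves this exponent for all signals, even when both conditions of [1] hold and the solution is unique. We also showed that the least sparsity of a spectral factor is NP-hard to approximate within $N^{1/2-\varepsilon}$. We do not know whether this second exponent is optimal.
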